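# Learning the Groups of the Group Lasso with Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

The group lasso with overlap requires a list of groups of covariates. We show that this list can be recovered exactly from earlier tasks in which the groups were active independently, whatever their pattern of overlap. Suppose each of the $p$ covariates is relevant with probability bounded away from one. If the activation probabilities are multiples of a known $\gamma$, the time and the number of tasks are polynomial in $p$ and $1/\gamma$. For arbitrary real probabilities of at least inverse polynomial size, they are quasi-polynomial. They become polynomial if supports are observed exactly and each covariate is relevant with polynomially small probability.

With probabilities on a grid, the supports need not be observed. Consider Gaussian regression tasks with independent standardized coefficients, energy $s$ and $n\ge 2d$ observations each, where $d=\lfloor\log_2\Delta\rfloor+2$ and each covariate lies in at most $\Delta$ groups. The number of tasks needed grows as $(1+s/n)^{2d}$, and this exponent is optimal.

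## 1. Introduction

Prior knowledge about which covariates act together can make sparse estimation much easier. Jacob et al. (2009) encode such knowledge as a family $\mathcal G$ of possibly overlapping groups, and use the norm
$$\Omega^{\mathcal G}(w)=\min\Big\{\sum_{g\in\mathcal G}\|v_g\| \;:\; \sum_g v_g=w,\ \operatorname{supp}(v_g)\subseteq g\Big\}$$
to favor supports that are unions of groups. Taking the paths of a graph as groups gives their graph lasso. Both methods presuppose that $\mathcal G$ is known. Shervashidze & Bach (2015) proposed to learn group structure from related tasks by variational inference. Finding a smallest family whose unions produce given sets is NP-hard (Stockmeyer, 1975).

When groups are active independently, the supports follow a two-layer OR network. Existing guarantees for learning such networks restrict the overlap. The algorithm of Kearns & Mansour (1998) assumes a common activation probability, and its cost is exponential in the number of groups per covariate. Jernite et al. (2013) need quartets of covariates coupled by a single group, Halpern et al. (2015) need a private covariate for each group, and Arora et al. (2017) need random-like connections. These works do allow varying connection strengths, which we do not treat. In linear dictionary learning, the analogous hypotheses are full column rank (Spielman et al., 2012) or incoherence (Arora et al., 2014). Such conditions fit the graph lasso poorly: paths can far outnumber vertices, and two paths can differ in one vertex.

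In this paper we remove the conditions on the pattern of overlap. Groups may be nested, nearly equal, or unions of other groups, and each covariate may belong to polynomially many of them. Assuming independent activations, we prove the following.

- If the activation probabilities lie on a known grid of inverse polynomial spacing, and no covariate is almost always relevant, $\mathcal G$ is recovered exactly in polynomial time (Theorem 1).
- Without a grid, inverse polynomial probabilities still allow polynomial time when supports are exactly observed and polynomially sparse (Theorem 2).
- Under the grid assumption, Gaussian regression tasks suffice, even when each has too few observations to be solved (Theorem 3). We determine the optimal exponent in the trade-off between the number of tasks and their size (Theorem 4).

Several ingredients have precedents. Probabilities that a set of variables is absent are standard statistics for OR networks (Halpern & Sontag, 2013). Isolating one term and subtracting it is a technique of sparse interpolation (Roth & Benedek, 1991), and Chakrabarty & Huang (2012) reconstruct coverage functions from exact values on arbitrary sets. Here only approximate values on small sets are available. Section 5 adapts the partial identification and coordinatewise extension methods of Wigderson & Yehudayoff (2016), whose cost is quasi-polynomial. We make their recursion shallow by inspecting polynomially many covariates at once, through a logarithmic series of the kind used in decompounding (Buchmann & Grübel, 2003).

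## 2. Problem and notations

Let $\mathcal G$ be an unknown set of nonempty subsets of $[p]=\{1,\dots,p\}$. We observe $T$ independent, identically distributed tasks. Throughout we assume:

**(H1)** In a task, each $g\in\mathcal G$ is active independently with probability $\pi_g\in(0,1)$. The support $S$ is the union of the active groups.

The algorithm knows numbers $\Delta\ge1$, $q<1$ and $\pi>0$ such that
$$\#\{g: i\in g\}\le\Delta,\qquad \mathbb P(i\in S)\le q,\qquad \pi_g\ge\pi$$
for all $i$ and $g$. We set
$$d=\lfloor\log_2\Delta\rfloor+2,\qquad \lambda_g=-\log(1-\pi_g),$$
and call $\lambda_g\ge\pi_g$ the *rate* of $g$. Note that $|\mathcal G|\le p\Delta$, and that one can always take $\Delta\le-\log(1-q)/\pi$.

The observations enter through the following hypothesis, which depends on an order $t$ and a known $R\ge1$.

**(H2)** For each nonempty $A\subseteq[p]$ with $|A|\le t$, a statistic $U_A$ of one task satisfies
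$$\mathbb EU_A=\mathbb P(A\subseteq S),\qquad \mathbb EU_A^2\le R^{2t}.$$
It is computable in time $2^{O(t)}$ times a polynomial in the size of the task.

If $S$ is observed, (H2) holds with $R=1$. Suppose instead that we see indicators $Y_i$, corrupted independently with known false positive and false negative rates $\alpha,\beta$, where $\alpha+\beta<1$. Then (H2) holds with $R=(1-\alpha-\beta)^{-1}$ and $U_A=\prod_{i\in A}R(Y_i-\alpha)$. Section 6 verifies (H2) for regression.

A *pattern* is a pair $\xi=(I,J)$ of disjoint subsets of $[p]$ with $I\ne\emptyset$. Its size is $|I|+|J|$. A set $g$ *matches* $\xi$ if $I\subseteq g$ and $J\cap g=\emptyset$. The *mass* of $\xi$ is
$$\Lambda(\xi)=\sum_{g\in\mathcal G\text{ matching }\xi}\lambda_g .$$
At most $\Delta$ groups match any pattern.

The letters $C,c$ denote positive absolute constants that may change between occurrences. Running times count real arithmetic operations, including logarithms.

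## 3. Some properties of the support distribution

Let $h(A)=-\log\mathbb P(S\cap A=\emptyset)$.

**Lemma 1.** *For every set $A$ and pattern $(I,J)$,*
$$h(A)=\sum_{g\cap A\ne\emptyset}\lambda_g\le-|A|\log(1-q),\tag{1}$$
$$\Lambda(I,J)=-\sum_{B\subseteq I}(-1)^{|B|}h(B\cup J).\tag{2}$$

*Proof.* The support avoids $A$ exactly when all groups meeting $A$ are inactive. This gives the equality in (1), and hence $h(A)\le\sum_{i\in A}h(\{i\})$, which gives the inequality.

By inclusion–exclusion,
$$\mathbf 1\{g\text{ matches }(I,J)\}=\sum_{B\subseteq I}(-1)^{|B|}\mathbf 1\{g\cap(B\cup J)=\emptyset\}.$$
Since $I\neq\emptyset$, the signs sum to zero, so replacing each indicator by its complement changes the sign of the sum. Multiplying by $\lambda_g$ and summing gives (2). ∎

**Lemma 2.** *Assume (H2) at order $t$, and let $\eta,\delta\in(0,1)$. If*
$$T\ge C\eta^{-2}\Big(\frac{4R}{1-q}\Big)^{2t}\,t\log\frac{2p}{\delta},$$
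*there are estimates that, with probability at least $1-\delta$, satisfy $|\hat h(A)-h(A)|\le2^{-t}\eta$ for all $|A|\le t$, and $|\hat\Lambda(\xi)-\Lambda(\xi)|\le\eta$ for all patterns of size at most $t$. Each estimate is computable in time polynomial in the size of the data.*

*Proof.* For variables with variance at most $V\ge\zeta^2$, the median-of-means estimator has error at most $\zeta$ with probability $1-\delta'$, given $CV\zeta^{-2}\log(2/\delta')$ observations (Lugosi & Mendelson, 2019). Apply it to each $U_A$, with
$$\zeta=\frac{\eta(1-q)^t}{2\cdot4^t},\qquad \delta'=\frac{\delta}{p^t}.$$
By a union bound, all probabilities $\mathbb P(A\subseteq S)$ with $|A|\le t$ are estimated within $\zeta$.

Inclusion–exclusion then estimates $\mathbb P(S\cap A=\emptyset)$ within $2^t\zeta$. By (1), this probability is at least $(1-q)^t\ge2\cdot2^t\zeta$. Its logarithm is therefore estimated within $2\cdot2^t\zeta/(1-q)^t=2^{-t}\eta$. Finally apply (2). The factors $2^{O(t)}$ in the running time are polynomial in $T$. ∎

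The guarantee holds for all patterns simultaneously. We may therefore choose patterns adaptively and compute only the estimates we need.

## 4. Recovering overlapping groups

There are too many patterns of size $d$ to enumerate, and a given group need not be isolated by any of them. However, among the groups not yet found, some group is always isolated by such a pattern.

**Theorem 1.** *Assume (H1), and (H2) at order $d$. Suppose every $\pi_g$ is an integer multiple of a known $\gamma>0$. If*
$$T\ge C\gamma^{-2}\Big(\frac{4R}{1-q}\Big)^{2d}\,d\log\frac{2p}{\delta},$$
*an algorithm returns $\mathcal G$ and all the $\pi_g$ exactly with probability at least $1-\delta$. Its running time is polynomial in the size of the data.*

Since $2^d\le4\Delta$, for fixed $q$ and $R$ this requires $\gamma^{-2}(2\Delta)^{O(1)}\log(2p/\delta)$ tasks. The sizes of the groups play no role.

*Proof.* Work on the event of Lemma 2 with $t=d$ and $\eta=\gamma/3$. The possible rates $-\log(1-m\gamma)$, including zero, are at least $\gamma$ apart.

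The algorithm maintains a list $\mathcal L\subseteq\mathcal G$ of groups with their exact rates, initially empty. Call a pattern *occupied* if some group of $\mathcal G\setminus\mathcal L$ matches it. For a pattern of size at most $d$, the residual
$$\hat\Lambda(\xi)-\sum_{g\in\mathcal L\text{ matching }\xi}\lambda_g\tag{3}$$
is within $\gamma/3$ of the total rate of the unlisted matching groups. That total is either zero or at least $\gamma$. Comparing (3) with $\gamma/2$ thus decides occupancy without error.

If no pattern $(\{i\},\emptyset)$ is occupied, then $\mathcal L=\mathcal G$ and we stop. Otherwise take an occupied one as the root of a binary tree, grown breadth first. At a node $(I,J)$, test
$$(I\cup\{j\},J)\quad\text{and}\quad(I,J\cup\{j\})$$
for each $j\notin I\cup J$. If both are occupied for some $j$, make one such pair the children of the node. Otherwise the node is a leaf.

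There is a leaf at depth at most $d-2$. If not, there would be $2^{d-1}>\Delta$ nodes at depth $d-1$. These nodes would be matched by disjoint nonempty collections of groups containing $i$, which is impossible. We stop at the first leaf. A node at depth $k$ has size $k+1$, so every pattern tested has size at most $d$.

At the leaf, the unlisted matching groups agree on every covariate. Hence there is exactly one, and the tests at the leaf reveal its elements. Rounding (3) to the nearest possible rate gives its rate exactly. Add it to $\mathcal L$ and repeat.

There are at most $p\Delta+1$ rounds, each with $O(p\Delta)$ tests. ∎

**Remark 1.** The grid is unnecessary for recovering $\mathcal G$ if all $\pi_g$ equal one unknown number at least $\gamma$. Take $\eta=\gamma/(3\Delta+3)$ and use the estimated mass of the first leaf as the rate of every listed group. The error in (3) is then at most $(\Delta+1)\eta=\gamma/3$.

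## 5. Arbitrary activation probabilities

Rounding is what prevents errors from accumulating in Theorem 1. Without a grid, we must instead limit the depth of the subtractions. The next lemma does so by using larger patterns.

**Lemma 3.** *Let $\mathcal C$ be a known family of sets, let $f:\mathcal C\to\mathbb R$, and let $F(\xi)$ be the sum of $f$ over the members matching $\xi$. Let $r\ge2$ and $D\ge0$ be integers. Suppose at most $N\le r^D$ members match $\xi$, and let $g$ be one of them.*

*Then $f(g)$ is a sum of at most $N^D$ terms $\pm F(\xi')$, where each $\xi'$ extends $\xi$ by at most $Dr$ covariates. The formula does not depend on $f$, and can be found in time $N^D\operatorname{poly}(p,|\mathcal C|,D)$.*

*Proof.* We use induction on $D$. If $D=0$, then $f(g)=F(\xi)$.

Let $D\ge1$. While there is a covariate on which more than $r^{D-1}$ of the currently matching members disagree with $g$, add it to the pattern, on the side that keeps $g$ matching. Each step removes more than $r^{D-1}$ members, so there are at most $r-1$ steps. The resulting pattern $\xi_1$ satisfies
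$$f(g)=F(\xi_1)-\sum_{g'\ne g\text{ matching }\xi_1}f(g').$$

For each $g'$ in the sum, choose a covariate on which it disagrees with $g$, and add it to $\xi_1$ on the side that keeps $g'$ matching. By the stopping rule, at most $\min(N,r^{D-1})$ members match the new pattern. The induction hypothesis therefore applies to $g'$.

In total there are at most $1+(N-1)N^{D-1}\le N^D$ terms, each extending $\xi$ by at most $r+(D-1)r$ covariates. ∎

Constant depth requires patterns of size a power of $\Delta$, for which Lemma 2 has exponential cost. For sparse supports there is a better estimator.

**Lemma 4.** *Suppose supports are observed exactly, and let $\xi=(I,J)$ have size at most $1/(3q)$. For $\eta,\delta\in(0,1)$, the mass $\Lambda(\xi)$ can be estimated within $\eta$, with probability at least $1-\delta$ and in polynomial time, from*
$$C\eta^{-4}\log(4/\eta)\log(4/(\eta\delta))$$
*tasks.*

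*Proof.* Put $A=I\cup J$ and $v=\mathbb P(S\cap A=\emptyset)\ge2/3$. For independent supports $S_1,S_2,\dots$, let
$$a_m=\mathbb P\big(S_1,\dots,S_m\text{ all meet }A,\ (S_1\cup\dots\cup S_m)\cap A=I\big).$$
We claim that
$$\Lambda(\xi)=\sum_{m\ge1}\frac{(-1)^{m+1}a_m}{m\,v^m}.\tag{4}$$

For $B\subseteq A$, put $x(B)=\mathbb P(\emptyset\ne S\cap A\subseteq B)/v$, which lies in $[0,1/2]$. By (1),
$$\sum_{g:\ \emptyset\ne g\cap A\subseteq B}\lambda_g=h(A)-h(A\setminus B)=\log(1+x(B))=\sum_{m\ge1}\frac{(-1)^{m+1}x(B)^m}{m}.$$
Here $v^mx(B)^m$ is the probability that $S_1,\dots,S_m$ all meet $A$ and that their union meets $A$ only inside $B$. Möbius inversion over $B\subseteq I$ gives (4).

Since $a_m\le(1-v)^m$, the $m$-th term of (4) is at most $2^{-m}$ in absolute value. Truncation at $L=\lceil\log_2(2/\eta)\rceil$ thus costs at most $\eta/2$.

Estimate $v,a_1,\dots,a_L$ by empirical frequencies over disjoint blocks of $L$ tasks, and clip $\hat v$ to $[2/3,1]$. By Hoeffding's inequality, all errors are at most $\zeta=\eta^2/32$ with probability at least $1-\delta$. The error in the truncated series is then at most
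$$\sum_{m\le L}\Big[(3/2)^m+3^{-m}(3/2)^{m+1}\Big]\zeta\le4\cdot2^L\zeta\le\eta/2.\qquad∎$$

**Theorem 2.** *Assume (H1), with arbitrary real probabilities $\pi_g\ge\pi$. For an integer $D\ge1$, put*
$$r=\lceil(2\Delta)^{1/D}\rceil,\qquad t=Dr+1,\qquad \eta=\frac{\pi}{3(2\Delta)^{D+1}}.$$
*In each of the following cases, an algorithm returns $\mathcal G$ exactly with probability at least $1-\delta$, in time polynomial in the size of the data.*

1. *Supports are observed exactly, $tq\le1/3$, and $T\ge C\eta^{-5}\log(2p/\delta)$.*
2. *(H2) holds at order $t$, and $T$ satisfies the bound of Lemma 2.*

*Proof.* Let $\mathcal G_j$ be the set of nonempty traces $g\cap[j]$. For nonempty $u\subseteq[j]$, let $f_j(u)$ be the total rate of the groups with trace $u$. Then $f_j\ge\pi$ on $\mathcal G_j$ and $f_j=0$ elsewhere. Each covariate lies in at most $\Delta$ members of $\mathcal G_j$. For a pattern inside $[j]$, the mass $\Lambda$ is the sum of $f_j$ over matching traces.

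We compute $\mathcal G_j$ from $\mathcal G_{j-1}$, starting with $\mathcal G_0=\emptyset$. Assume for now that each requested mass is known within $\eta$. Every member of $\mathcal G_j$ other than $\{j\}$ belongs to
$$\mathcal C=\{u,\ u\cup\{j\}:u\in\mathcal G_{j-1}\}.$$

For $u\in\mathcal C$, choose $i\in u\cap[j-1]$. The pattern $(\{i\},\emptyset)$ is matched by at most $2\Delta\le r^D$ members of $\mathcal C$, and not by $\{j\}$. Lemma 3, on the ground set $[j]$, expresses $f_j(u)$ through at most $(2\Delta)^D$ masses of patterns of size at most $t$. We obtain $f_j(u)$ within $\pi/(6\Delta)$, and comparison with $\pi/2$ decides whether $u\in\mathcal G_j$.

The remaining candidate satisfies
$$f_j(\{j\})=\Lambda(\{j\},\emptyset)-\sum_{u\in\mathcal G_j\cap\mathcal C,\ j\in u}f_j(u).$$
The sum has at most $\Delta$ terms, so the error is at most $\eta+\pi/6<\pi/2$. This determines $\mathcal G_j$, and eventually $\mathcal G_p=\mathcal G$.

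In case 2, Lemma 2 supplies the masses. In case 1, break all ties deterministically. As long as the algorithm is correct, its requests then follow a list determined by $\mathcal G$, of length at most $Q=2p^2(2\Delta)^{D+1}$. Apply Lemma 4 to this list with failure probability $\delta/Q$ for each request. ∎

**Corollary 1.** *Fix $a\ge\varepsilon>0$ and assume (H1) with $\pi_g\ge p^{-a}$ and $q\le p^{-\varepsilon}$. For all sufficiently large $p$, every such $\mathcal G$ is recovered from exactly observed supports, with probability at least $1-1/p$, in time polynomial in $p$. The degree of the polynomial depends on $a$ and $\varepsilon$.*

*Proof.* We may take $\Delta\le p^a$. With $D=\lceil2a/\varepsilon\rceil$ we have $t=O(Dp^{\varepsilon/2})$, so $tq\to0$. Apply case 1. ∎

For fixed $q<1$ and $R$, case 2 with $D=\lceil\log_2(2\Delta)\rceil$ requires $\pi^{-2}(2\Delta)^{O(\log2\Delta)}\log(2p/\delta)$ tasks.

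## 6. Using regression tasks

We now suppose that a task reveals only a small regression data set.

**(H3)** The vector $w$ vanishes outside $S$. Given $S$, its entries in $S$ are independent, with $\mathbb Ew_i^2=1$ and $\mathbb Ee^{w_i^2/4}\le2$. We observe $X\in\mathbb R^{n\times p}$ and $y=Xw+\epsilon$. The entries of $X$ are independent standard Gaussians, $\epsilon\sim\mathcal N(0,\sigma^2I)$, and $X$, $\epsilon$, $(S,w)$ are independent.

Standard Gaussian and $\pm1$ coefficients are allowed, as is $\sigma=0$. Write $V=\|w\|^2+\sigma^2$. The *energy* $s$ is any known number with $\mathbb EV^{2d}\le s^{2d}$.

The energy plays the role of the support size. To see this, note that for $Y\ge0$,
$$\mathbb Ee^Y\le e^k\quad\Longrightarrow\quad(\mathbb EY^m)^{1/m}\le k+m,\tag{5}$$
because $\mathbb P(Y>k+u)\le e^{-u}$. Suppose groups have at most $b$ elements, and let $k=\sum_g\pi_g$. Jensen's inequality gives $\mathbb Ee^{\|w\|^2/(4b)}\le\mathbb E2^{|S|/b}\le e^k$. We may therefore take $s=4b(k+2d)+\sigma^2$.

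**Lemma 5.** *Under (H3) with $n\ge2d$, hypothesis (H2) holds at order $d$ with $R=1000(1+s/n)$.*

*Proof.* Let $|A|=a\le d$, and consider the polynomial
$$G(z)=\prod_{l=1}^n\Big(1+\frac{y_l}{n}\sum_{i\in A}z_iX_{li}\Big).$$
Let $Q_A$ be its coefficient of $\prod_{i\in A}z_i^2$. It is computed in $O(na3^a)$ operations by multiplying the factors modulo all $z_i^3$. Set
$$U_A=2^an^{2a}\frac{(n-2a)!}{n!}\,Q_A .$$
Since $\mathbb E[G(z)\mid w]=(1+z^\top w_A/n)^n$, we have $\mathbb E[U_A\mid w]=\prod_{i\in A}w_i^2$. Hence $\mathbb EU_A=\mathbb P(A\subseteq S)$. The factor multiplying $Q_A$ is at most $2^ae^{2a}$.

To bound the second moment, fix $w$ with $V>0$, since otherwise $U_A=0$. Define $\rho$ by
$$\rho^{-2}=\|w_A\|^2/a+V/n,$$
and take complex $z_i$ with $|z_i|=\rho$. Then $|z^\top w_A|\le a$. The Gaussian fourth moment formula gives
$$\mathbb E\Big[y_l^2\,\Big|\sum_{i\in A}z_iX_{li}\Big|^2\ \Big|\ w\Big]=V\|z\|^2+2|z^\top w_A|^2\le3Va\rho^2\le3an .$$
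By independence of the rows,
$$\mathbb E[|G(z)|^2\mid w]\le(1+5a/n)^n\le e^{5a}.$$
Parseval's identity on this torus yields $\mathbb E[Q_A^2\mid w]\le e^{5a}\rho^{-4a}$. Therefore
$$\mathbb E[U_A^2\mid w]\le(4e^9)^a\big(\|w_A\|^2/a+V/n\big)^{2a}.$$

From $\mathbb Ee^{\|w_A\|^2/4}\le2^a$ and $x^{2a}\le(2a/e)^{2a}e^x$, we get $\mathbb E(\|w_A\|^2/a)^{2a}\le5^{2a}$. Minkowski's inequality now gives
$$\mathbb EU_A^2\le(4e^9)^a(5+s/n)^{2a}\le R^{2d}.\qquad∎$$

Combining Lemma 5 with Theorem 1 gives the following result.

**Theorem 3.** *Assume (H1) and (H3), with $n\ge2d$ and every $\pi_g$ a multiple of a known $\gamma$. If*
$$T\ge\gamma^{-2}\Big(\frac{C(1+s/n)}{1-q}\Big)^{2d}\log\frac{2p}{\delta},$$
*then $\mathcal G$ is recovered exactly with probability at least $1-\delta$, in time polynomial in $T$, $n$ and $p$.*

For fixed $q$, polynomially many tasks suffice when $n\ge2d$ is any fixed fraction of $s$. This allows $n$ to be smaller than the typical support size, so that $w$ could not be determined even if $S$ were known.

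## 7. Necessary conditions

We next show that the dependence on $q$ cannot be removed, and that the exponent of $s/n$ is exact.

**Theorem 4.** *In each case below, there are two distinct families satisfying (H1), with all probabilities equal to $\gamma$ and with the stated parameters. Any procedure that identifies each of them with probability at least $2/3$ needs the stated number of tasks.*

1. *Let $\Delta\ge2$ and $q\in(0,1)$, with supports observed exactly. The families have $p\le d\Delta$ and $\gamma\ge q/\Delta$, and require*
$$T\ge\tfrac13(1-q)^{-(d-1)/2}.$$
2. *Let $\Delta\ge1$, $q=1/2$, $\gamma\le1/(2\Delta)$, $n\ge2d$ and $s\ge C(n+\log(1/\gamma))$. Let the tasks follow (H3) with Gaussian coefficients and $\sigma=0$. The families have $p\le s/\gamma$, and require*
$$T\ge\gamma^{-2}(cs/n)^{2d}.$$

*Proof.* On a set $K$ of $m\ge2$ covariates, let $\mathcal G^0$ consist of the nonempty subsets of even size and $\mathcal G^1$ of the subsets of odd size. In both families, each covariate lies in $2^{m-2}$ groups. Let $P_0,P_1$ be the laws of the supports they generate.

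A proper subset of $K$ meets equally many groups of the two families. By (1), the probability of avoiding it is the same under $P_0$ and $P_1$. The two laws thus agree on every proper subset of $K$. Since $\mathcal G^1$ has one more group, $P_1(\emptyset)=(1-\gamma)P_0(\emptyset)$. Inclusion–exclusion gives
$$P_0(B)-P_1(B)=(-1)^{|B|}\gamma P_0(\emptyset),\qquad B\subseteq K.\tag{6}$$

*Case 1.* Take $m=d-1$ and $\ell=\lfloor\Delta/2\rfloor\ge2^{m-2}$. For each $i\in K$, add to both families $\ell$ groups $\{i,u\}$, each with its own new covariate $u$. Every covariate lies in at most $2\ell\le\Delta$ groups. Define $\gamma$ by $(1-\gamma)^{2\ell}=1-q$. The stated bounds on $p$, $\gamma$ and $\mathbb P(i\in S)$ follow.

Condition on which added groups are active. If at least one is, it covers a covariate of $K$, and the two conditional laws of $S$ coincide. The total variation distance for one task is therefore at most $(1-\gamma)^{\ell m}=(1-q)^{m/2}$. For $T$ tasks it must be at least $1/3$, which proves the claim.

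*Case 2.* Take $m=d$. Add to both families $\lceil s/(8\gamma)\rceil$ singleton groups on new covariates. The bounds on the overlap, on $p$ and on $q$ hold. Moreover $\mathbb Ee^{\|w\|^2/4}\le e^{d+s/8+1}$, so (5) shows that $s$ is a valid energy.

Reveal the set $S'$ of active added singletons, which can only help. The law of $(X,S')$ is the same under both families. Let $\mathcal E$ be the event
$$|S'|\ge s/16,\qquad X_{S'}X_{S'}^\top\succeq(s/64)I,\qquad\|X_K\|_{\rm op}^2\le s/144 .$$
For an $a\times b$ standard Gaussian matrix with $a\le b$, all singular values lie in $[\sqrt b-\sqrt a-u,\sqrt b+\sqrt a+u]$, except with probability $2e^{-u^2/2}$ (Davidson & Szarek, 2001). With the binomial Chernoff bound and $s\ge Cn$, this gives
$$\mathbb P(\mathcal E^c)\le5e^{-cs},\qquad\mathbb E\|X_K\|_{\rm op}^{4d}\le(Cn)^{2d}.\tag{7}$$

Fix $(X,S')\in\mathcal E$. Put $\Sigma=X_{S'}X_{S'}^\top$, $W=\Sigma^{-1/2}X_K$ and $\tau=\|W\|_{\rm op}^2$. Then
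$$\tau\le64\|X_K\|_{\rm op}^2/s<1/2.$$
Because the coefficients on $S'$ are Gaussian, $\Sigma^{-1/2}y$ equals $Ww_K$ plus independent standard Gaussian noise. It can be simulated from
$$z=w_K+\mathcal N(0,\tau^{-1}I_d)$$
by adding $\mathcal N(0,I-WW^\top/\tau)$ to $Wz$. It thus suffices to compare the two laws of $z$.

Let $\varphi_0,\varphi_1$ be the centered Gaussian densities with variances $1/\tau$ and $1+1/\tau$. By (6), the two densities $f_0,f_1$ of $z$ satisfy
$$f_0-f_1=\gamma P_0(\emptyset)(\varphi_0-\varphi_1)^{\otimes d},\qquad f_0\ge P_0(\emptyset)\varphi_0^{\otimes d}.$$
Also $\int(\varphi_0-\varphi_1)^2/\varphi_0=(1-\tau^2)^{-1/2}-1\le\tau^2$. Hence
$$\int\big(\sqrt{f_0}-\sqrt{f_1}\big)^2\le\int\frac{(f_0-f_1)^2}{f_0}\le\gamma^2\tau^{2d}.$$

Average over $(X,S')$ using (7). The squared Hellinger distance for one task satisfies
$$H^2\le\gamma^2(Cn/s)^{2d}+10e^{-cs}.$$
The second term is absorbed into the first, because $e^{-cs/2}\le\gamma^2$ and $e^{-cs/2}\le(4d/(cs))^{2d}$. The total variation distance for $T$ tasks is at most $\sqrt{TH^2}$, and it must be at least $1/3$. ∎

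In the range of case 2 and for constant $\delta$, Theorems 3 and 4 differ by a factor $C^d\log(2p)$. In particular, suppose $s$ and $1/\gamma$ are polynomial in $\Delta$ and $\Delta\to\infty$. Then $s/n\to\infty$, however slowly, forces superpolynomially many tasks in the worst case.

## 8. Graph lasso and partially active groups

Let $\mathcal G$ consist of the vertex sets of the $k$-vertex paths in an unknown graph of bounded degree. Then $\Delta=2^{O(k)}$. For groups this small, neither a grid nor polynomial sparsity is needed. The proof uses Möbius inversion on a down-closed family, as De et al. (2016) do for population recovery.

**Corollary 2.** *Assume (H1), with groups of size at most a known $k$, and (H2) at order $k$. Let $T$ satisfy the bound of Lemma 2 with $t=k$ and $\eta=\pi/(3\Delta2^k)$. Then $\mathcal G$ is recovered with probability at least $1-\delta$, in time polynomial in the size of the data.*

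*Proof.* For nonempty $A$, the mass $\Lambda(A,\emptyset)$ is at least $\pi$ if some group contains $A$, and zero otherwise. The at most $p\Delta2^k$ sets of positive mass can therefore be listed by adding one covariate at a time. For a listed set $B$, the sum
$$\sum_{A\supseteq B}(-1)^{|A\setminus B|}\Lambda(A,\emptyset)$$
equals $\lambda_B$ if $B\in\mathcal G$, and zero otherwise. It involves at most $\Delta2^k$ listed sets, so its error is at most $\pi/3$. ∎

For $k=O(\log p)$, inverse polynomial $\pi$ and fixed $q,R$, the graph lasso penalty is thus learned in polynomial time without knowledge of the graph.

We finally allow an active group to contribute only some of its covariates. This is a noisy-OR network with a common connection strength and unbounded overlap.

**Corollary 3.** *Modify (H1) so that each active group contributes each of its covariates to $S$ independently with known probability $\theta>0$. Suppose $S$ is observed and all activation probabilities equal a known $\pi\le1/(5\Delta)$. Then $\pi^{-2}(C/\theta)^{2d}\log(2p/\delta)$ tasks suffice to recover $\mathcal G$ with probability at least $1-\delta$, in time polynomial in the size of the data.*

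*Proof.* We now have
$$h(A)=-\sum_g\log\big(1-\pi+\pi(1-\theta)^{|g\cap A|}\big).$$
In an alternating sum over subsets of a nonempty $A$, the terms from groups not containing $A$ cancel in pairs. With $\omega=\pi/(1-\pi)\le1/(4\Delta)$, expanding the logarithm gives
$$-\sum_{B\subseteq A}(-1)^{|B|}h(B)=\kappa_{|A|}\,\#\{g:A\subseteq g\},\qquad
\kappa_a=\sum_{m\ge1}\frac{(-1)^{m+1}\omega^m}{m}\big(1-(1-\theta)^m\big)^a .$$
For $a\le d$, the ratio of consecutive absolute terms is at most $\omega(1+1/m)^{a-1}\le\omega2^{d-1}\le1/2$. Hence $\kappa_a\ge\pi\theta^d/2$.

The estimate of $h$ in Lemma 2 uses only that $\mathbb P(S\cap A=\emptyset)\ge(1-q)^{|A|}$, which holds here with $q=1/5$. Taking $\eta=\pi\theta^d/6$ and rounding gives the counts $\#\{g:A\subseteq g\}$ exactly for $1\le|A|\le d$. Inclusion–exclusion then gives the number of groups matching any pattern of size at most $d$. This decides occupancy, and the search in the proof of Theorem 1 applies. ∎

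## 9. Discussion

Under independent activation and the stated conditions on the probabilities, every pattern of overlap can be learned efficiently. Because recovery is exact, the learned norm is $\Omega^{\mathcal G}$ itself. Any guarantee for a new task that assumes known groups then carries over, with $\delta$ added to its failure probability.

Some assumption on the joint activations is unavoidable, since two groups that are always active together cannot be distinguished from their union. We have treated only independence, and our polynomial bounds can have large degree.

One case remains open. For large groups with arbitrary real probabilities and constant $q$, our bound is quasi-polynomial. We do not know whether polynomially many tasks suffice there.
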